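# The Exact Approximation Ratio of an Evolutionary Algorithm for Minimum Cost Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case bicriteria ratio of the evolutionary algorithm EASC for Minimum Cost Submodular Cover is determined. EASC is known to reach a $1-\epsilon$ fraction of the threshold at the greedy ratio $L+1$, where $L=\ln(1/\epsilon)$. It is shown that for every $\epsilon\le 1/10$ its polynomial-time ratio is exactly an explicit number
$$\rho(\epsilon)=L+\frac1{2L}+O(L^{-2}),$$
which arises from a delay differential equation. Any larger ratio is reached in expected $O(n^2)$ time for arbitrary costs, while any smaller ratio requires time $2^{n^{\Omega(1)}}$. The required population is determined as well: order $n\ln\ln n/\ln n$ bins suffice, and with asymptotically fewer bins no ratio is guaranteed in polynomial time.

## 1 Introduction

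Let $S$ be a ground set of size $n$. A function $f:2^S\to\mathbb R_{\ge0}$ is monotone submodular if the gain $f(X\cup\{x\})-f(X)$ of every element $x$ is nonnegative and does not increase as $X$ grows. The following problem is considered.

**Problem 1 (Minimum Cost Submodular Cover (MCSC)).** The input is a monotone submodular benefit $f$ with $f(\emptyset)=0$, a cost $c(x)>0$ for each $x\in S$, and a threshold $0<\tau\le f(S)$. The goal is a set $A^*$ minimizing $c(X)=\sum_{x\in X}c(x)$ subject to $f(X)\ge\tau$.

Fix $\epsilon\in(0,1)$ and let $L=\ln(1/\epsilon)$. A set $A$ is *near-feasible* if $f(A)\ge(1-\epsilon)\tau$, and it *has ratio* $\alpha$ if in addition $c(A)\le\alpha c(A^*)$. The greedy algorithm has ratio $L+1$ (Goyal et al., 2013), and this is tight (Section 5.1).

Crawford (2019) introduced the evolutionary algorithm (EA) EASC as a way of spending extra time to improve on the greedy solution. In her experiments it did improve on it. Her guarantee, however, is the greedy ratio $L+1$, in expected time $O(n^3L^2(c_{max}/c_{min})^2)$, where $c_{max}$ and $c_{min}$ are the extreme element costs. This leaves a natural question. *Is EASC better than the greedy algorithm in the worst case, and if so, by exactly how much?*

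### 1.1 Contributions

For $\beta\in(0,1)$ and real $s$, let
$$N_\beta(s)=1+\sum_{j\ge1}\frac1{j!}\left(\frac{\max\{0,s-j\beta\}}{1-\beta}\right)^j .$$
Let $U_\beta:[1,\infty)\to[\beta,\infty)$ be the inverse of $N_\beta$ on $[\beta,\infty)$, and define
$$\rho(\epsilon)=\sup_{0<\beta<1}U_\beta(1/\epsilon).$$
The following results concern EASC itself. Only its parameter for the number of bins is varied.

1. For fixed $\epsilon$, EASC with $\Theta(n)$ bins reaches any fixed ratio above $\rho(\epsilon)$ in expected $O(n^2)$ time (Theorem 1). This improves the ratio of Crawford's guarantee, and removes a factor $n(c_{max}/c_{min})^2$ from its time.
2. For $\epsilon\le1/10$, any fixed ratio below $\rho(\epsilon)$ requires time $2^{n^{1/7}}$ on a set cover instance, whatever the number of bins (Theorem 2).
3. With $\Omega(n\ln\ln n/\ln n)$ bins, and at most polynomially many, any fixed ratio above $\rho(\epsilon)$ is reached in polynomial time. With $o(n\ln\ln n/\ln n)$ bins, no ratio is guaranteed in polynomial time (Theorems 1 and 3).

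At $\epsilon=0.05$, the value in Crawford's experiments, the greedy ratio is about $4.00$ and $\rho(\epsilon)\approx3.13$. The limit for all polynomial-time algorithms is $L\approx3.00$. EASC therefore closes most of the gap left by the greedy algorithm, and provably not all of it. Tightness of $\rho(\epsilon)$ is not claimed for $\epsilon>1/10$.

**Organization.** Earlier work is reviewed in Section 1.2. Section 2 recalls EASC and develops the function $N_\beta$. The upper bound is proven in Section 3 and the lower bounds in Section 4. Proofs of lemmas are in the Appendix.

**Notation.** The *residual* of $X$ is $R(X)=1-\min\{f(X),\tau\}/\tau$, and $\ell(X)=\ln(1/R(X))$. The function $1-R$ is monotone submodular. Derivatives are right derivatives. The subscript $\beta$ is dropped when it is fixed. Time is counted in iterations, each of which evaluates $f$ and $c$ once.

### 1.2 Related Work

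Guarantees for EAs on covering problems are usually obtained by showing that the population can imitate the greedy algorithm. This was done for set cover by Friedrich et al. (2010) and Qian et al. (2024), and for MCSC by Qian et al. (2015), Crawford (2019) and Zhang et al. (2022). Yu et al. (2012) went further for sets of size at most $k$. They obtained $H_k-(k-1)/(8k^9)$ by imitating an algorithm of Hassin and Levin. For general MCSC, $L+1$ appears to be the best published bicriteria ratio of an EA.

Outside of EAs, ratio $L$ is attainable for $\epsilon\le1/e$, with an arbitrarily small further loss in benefit, by continuous optimization and rounding. This is optimal for polynomially many value queries; see Feldman and Kuhnle (2025). Theorem 2 separates EASC from that optimum.

The proof of Theorem 1 keeps Crawford's plan of following the highest bin that holds a good solution. It also uses the dichotomy behind Greedy+Max (Avdiukhin et al., 2019): either the most expensive optimal element has a large gain, or the other optimal elements do. There, and in the EA of Zhu et al. (2024), augmentation by one element is a final step, and yields a $1/2$-approximation under a budget. Here the augmented set is extended further, which produces the delay in equation (1) below.

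The function $N_\beta$ is a delayed exponential, which is classical in the theory of delay equations (Khusainov and Shuklin, 2003). The effect of bin width on running time was studied by Bossek and Sudholt (2023) for bins defined by cardinality.

## 2 Evolutionary Algorithm for MCSC (EASC)

### 2.1 Bins, Comparison and Mutation

EASC has a parameter $\delta\in(0,1)$, and $r=\log_\delta(\epsilon)$ is taken to be an integer. Crawford's analysis requires $\delta\ge1-c_{min}/c(A^*)$, so that $r$ grows with the spread of the costs. Here $r$ is a free parameter. Let $w=L/r$.

A near-feasible set belongs to bin $r$, the *final bin*. Any other set $X$ belongs to bin $\lfloor\ell(X)/w\rfloor<r$. The cost-effectiveness of $X$ is $\phi(X)=c(X)$ in bins $0$ and $r$, and $\phi(X)=c(X)/\ell(X)$ in the other bins.

**Algorithm 1 (EASC; Crawford, 2019).** Start with the population $\mathcal B=\{\emptyset\}$, and repeat:

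1. Choose $X\in\mathcal B$ uniformly at random.
2. Form $X'$ by flipping the membership of each element of $S$ independently with probability $1/n$.
3. If the bin of $X'$ is empty, add $X'$ to $\mathcal B$. If its occupant has larger $\phi$, replace the occupant with $X'$.

The empty set never leaves $\mathcal B$, and each occupant has the least $\phi$ of all sets generated so far in its bin. The results below also hold if ties are resolved in favor of $X'$.

### 2.2 The Delayed Exponential

Termwise differentiation gives
$$N(s)=1\quad(s\le\beta),\qquad N'(s)=\frac{N(s-\beta)}{1-\beta}\quad(s\ge\beta).\tag{1}$$

The motivation for (1) is as follows. Suppose $c(A^*)=1$ and the most expensive element $b\in A^*$ costs $\beta$. Think of $\epsilon N(s)$ as the largest residual from which a further budget of $s$ suffices. If adding $b$ lowers this residual to $\epsilon N(s-\beta)$, then $b$ is worth its cost. If it does not, then $A^*\setminus\{b\}$ gains at least $\epsilon N(s-\beta)$ at cost $1-\beta$, which is the rate in (1).

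**Lemma 1.** $N$ is convex, $U$ is concave, and $N(s)\le N'(s)\le N(s)/(1-\beta)$ for $s\ge\beta$. Consequently $0<xU'(x)\le1$ for $x\ge1$, and $N(s)\le e^{h/(1-\beta)}N(s-h)$ for all $s$ and all $h\ge0$.

**Lemma 2.**

- (a) If $L>1$, then $\rho(\epsilon)\le L+1/(2L-1)$.
- (b) As $L\to\infty$, $\rho(\epsilon)\ge L+1/(2L)-O(L^{-2})$. If $\epsilon\le1/10$, then $\rho(\epsilon)>L+2/(7L)$.
- (c) If $\epsilon\le1/10$ and $t=U_\beta(1/\epsilon)\ge L+2/(7L)$, then $N_\beta(t-\beta)-N_\beta(t-2\beta)>1$.

## 3 Approximation Results

**Theorem 1.** Let $\epsilon\in(0,1)$, $\gamma\in(0,1/5]$ and $r\ge2L/\gamma^2$, and define
$$M=\max\left\{1,\frac{4nL}{\gamma^2r}\right\}.$$
On every instance of MCSC, the final bin of EASC contains a set of ratio $(1+4\gamma)\rho(\epsilon)$ after an expected number of iterations at most
$$\frac{4e}{\gamma^2}(L+1)(r+1)\,n\,M^M .$$

If $r=\lceil4nL/\gamma^2\rceil$, then $M=1$ and the bound is $O(n^2(L+1)^2/\gamma^4)$. This choice requires no knowledge of the costs or of $c(A^*)$. If $\epsilon$ and $\gamma$ are fixed and $r=\Omega(n\ln\ln n/\ln n)$, then $M=O(\ln n/\ln\ln n)$, so $M^M$ is polynomial in $n$.

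With so few bins, there may be no single optimal element that moves a solution out of its bin. The proof therefore counts mutations that add several elements at once.

*Proof of Theorem 1.* Scale the costs so that $c(A^*)=1-2\gamma$. Let $b$ be a most expensive element of $A^*$, and let $\beta=c(b)+\gamma\in(0,1)$. Note that $w\le\gamma^2/2$. Define
$$V(x)=U(1/\epsilon)-U(e^{-x}/\epsilon),\qquad 0\le x\le L .$$
By Lemma 1, $V$ is increasing and $1$-Lipschitz. Also $V(0)=0$ and $V(L)=U(1/\epsilon)-\beta$.

The *target* is a set in the final bin of cost at most $U(1/\epsilon)+w$. Since $U_\beta\ge\beta$ for every $\beta$, it holds that $\rho(\epsilon)\ge1$. Hence the target has ratio at most
$$\frac{1+\gamma^2/2}{1-2\gamma}\,\rho(\epsilon)\le(1+4\gamma)\rho(\epsilon).$$

**Part One.** Call a bin $i<r$ *settled* once a set $Z$ in that bin with $c(Z)\le V(\ell(Z))$ has been generated. Bin $0$ is settled from the start by $\emptyset$. It is first shown that the occupant $X$ of a settled bin satisfies
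$$c(X)\le V(\ell(X))+w.\tag{2}$$

In bin $0$ this holds because $X=\emptyset$. In any other bin, $\phi(X)\le\phi(Z)\le1$ and $|\ell(X)-\ell(Z)|\le w$. If $\ell(X)\ge\ell(Z)$, then
$$c(X)\le\phi(Z)\ell(X)\le c(Z)+w\le V(\ell(X))+w.$$
If $\ell(X)<\ell(Z)$, then $c(X)\le c(Z)\le V(\ell(Z))\le V(\ell(X))+w$.

**Part Two.** Let $i$ be the highest settled bin and $X$ its occupant. Define $\Phi=L+1-wi$ until the target is reached, and $\Phi=0$ afterwards. Then $\Phi$ never increases, and it is at least $1$ while positive.

Call $J\subseteq S\setminus X$ a *move of value* $\sigma\in[w,1]$ if $c(J)\le\beta$ and either $X\cup J$ is near-feasible or
$$V(\ell(X\cup J))-V(\ell(X))\ge c(J)+\sigma.\tag{3}$$
It is now shown that mutating $X$ into $X\cup J$ lowers $\Phi$ by at least $\sigma/2$.

If $X\cup J$ is near-feasible, then by (2) it costs at most $V(L)+w+\beta=U(1/\epsilon)+w$. The target is reached, and $\Phi$ falls by at least $1$.

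Otherwise, (2), (3) and $\sigma\ge w$ show that $X\cup J$ settles its bin. Since $V$ is $1$-Lipschitz, $\ell(X\cup J)\ge\ell(X)+\sigma$. The bin index therefore rises by at least $\lfloor\sigma/w\rfloor\ge\sigma/(2w)$.

**Part Three.** Give value $0$ to mutations that are not used as moves. It is shown that a mutation of $X$ has expected value at least
$$\frac{\gamma^2}{2enM^M}.\tag{4}$$
A given set of $j\ge1$ elements is added, with no other change, with probability $n^{-j}(1-1/n)^{n-j}\ge n^{-j}/e$. Let $s=U(R(X)/\epsilon)$, so that $s>\beta$ and $R(X)=\epsilon N(s)$.

*Case (i): $R(X\cup\{b\})\le\epsilon N(s-\beta)$.* Since $N(s-\beta)<N(s)$, the element $b$ is not in $X$. If $X\cup\{b\}$ is not near-feasible, then $1<R(X\cup\{b\})/\epsilon\le N(s-\beta)$. In that case $U(R(X\cup\{b\})/\epsilon)\le s-\beta$, so $V$ rises by at least $\beta=c(b)+\gamma$. Either way $\{b\}$ is a move of value $\gamma$, and (4) follows.

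*Case (ii): $R(X\cup\{b\})>\epsilon N(s-\beta)$.* Let $D=A^*\setminus(X\cup\{b\})$, and for $J\subseteq D$ define
$$\sigma(J)=\frac{R(X)-R(X\cup J)}{\epsilon N'(s)}-c(J).$$
This function is submodular, $\sigma(\emptyset)=0$, and $\sigma(J)\le N(s)/N'(s)\le1$. If $X\cup J$ is not near-feasible, concavity of $U$ gives (3) with $\sigma=\sigma(J)$. Therefore every $J\subseteq D$ with $c(J)\le\beta$ and $\sigma(J)\ge w$ is a move of value $\sigma(J)$.

Since $R(X\cup\{b\}\cup D)=0$, submodularity and (1) give
$$R(X)-R(X\cup D)\ge R(X\cup\{b\})>\epsilon(1-\beta)N'(s).$$
Also $c(D)\le1-2\gamma-c(b)=1-\beta-\gamma$. Hence $\sigma(D)\ge\gamma$.

Split $D$ into blocks by listing its elements and closing a block as soon as its cost reaches $\gamma$. Each block costs at most $\gamma+c(b)=\beta$, and there are at most $c(D)/\gamma+1\le1/\gamma$ blocks. By submodularity, some block $G$ has $\sigma(G)\ge\gamma^2$.

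Let $k=|G|$, $p=2w/\gamma^2\le1$ and $j=\lceil pk\rceil$. Along a uniformly random ordering of $G$, the expected marginal gains of $\sigma$ are non-increasing. So the average of $\sigma$ over the $j$-subsets of $G$ is at least $(j/k)\gamma^2\ge2w$. Subsets with $\sigma(J)<w$ contribute at most $w$ to this average. The other subsets are moves, and their total value is at least
$$\binom kj\frac jk\cdot\frac{\gamma^2}2=\binom{k-1}{j-1}\frac{\gamma^2}2 .$$
The expected value of a mutation is thus at least
$$\frac{\gamma^2}{2en}\binom{k-1}{j-1}n^{1-j}.$$
If $j=1$, this gives (4). If $j\ge2$, then $pk>1$, so $j\le2pk\le2pn=M$. Then
$$\binom{k-1}{j-1}n^{1-j}\ge\left(\frac k{jn}\right)^{j-1}\ge M^{1-j}\ge M^{-M},$$
which again gives (4).

**Part Four.** The set $X$ is selected with probability at least $1/(r+1)$. By Parts Two and Three, while $\Phi>0$ its expected decrease per iteration is at least
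$$d=\frac{\gamma^2}{4en(r+1)M^M}.$$
Initially $\Phi=L+1$. By the additive drift theorem (He and Yao, 2001), the expected time until $\Phi=0$ is at most $(L+1)/d$. ∎

## 4 Lower Bounds

In this section, it is shown that neither the ratio in Theorem 1 nor the order of the number of bins can be improved. Both constructions are weighted set cover instances. The elements of $S$ are sets of points, $f$ counts covered points, and $\tau$ is the total number of points.

**Theorem 2.** Fix $\epsilon\le1/10$ and $1\le\alpha<\rho(\epsilon)$. For every sufficiently large $n$ there is an instance with the following property. With probability $1-o(1)$, uniformly in $r$, the population of EASC contains no set of ratio $\alpha$ during the first $2^{n^{1/7}}$ iterations.

**Theorem 3.** Let $\epsilon\in(0,1)$, $n\ge2$, $\alpha\ge1$ and $k=\lceil(1-\epsilon)(n-1)/(2r)\rceil$. There is an instance on which EASC finds a set of ratio $\alpha$ within $T$ iterations with probability at most $T/k!$.

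If $\epsilon$ is fixed and $r=o(n\ln\ln n/\ln n)$, then $k=\omega(\ln n/\ln\ln n)$, so $k!$ is superpolynomial.

### 4.1 Instance and Setup

The instance for Theorem 2 has a cheap cover made of one large set and many small sets. It also has a *decoy* for every level of benefit. Each decoy is cheaper than any solution at its level that has collected only a few small sets, so the small sets cannot accumulate.

**Constants.** By Lemma 2(b), there is a $\beta$ with $U_\beta(1/\epsilon)>\max\{\alpha,L+2/(7L)\}$. By Lemma 2(c) and continuity, there is a rational $\nu\in(1,1/\epsilon)$ such that $t=U(\nu)$ satisfies $t>\alpha$ and
$$N(t-\beta)-N(t-2\beta)>1.\tag{5}$$
In particular $t-\beta>\beta$. Choose $\gamma\in(0,1)$ with $t>(1+3\gamma)\alpha$. Let $\theta=\epsilon\nu<1$ and $y_0=\frac12\min\{\gamma\epsilon,1-\theta\}$.

**Points.** Let $m$ be the largest multiple of the denominator of $\nu$ with $m^7\le n$. The points are $1,\dots,\tau$, where $\tau=\nu m^2$. Let $u(X)$ be the number of points left uncovered by $X$, divided by $m^2$. Then $X$ is near-feasible if and only if $u(X)\le\theta$.

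Let $q(x)=x$ on $[0,1]$ and $q(x)=N(U(x)-\beta)$ on $[1,\nu]$. Both $q(x)$ and $x-q(x)$ are non-decreasing, the latter by convexity of $N$. Hence the integers $\lceil m^2q(v/m^2)\rceil$, for $v=0,\dots,\tau$, increase in steps of $0$ or $1$. Partition the points into $P$ and $Q$ so that, for every $v$, exactly $\lceil m^2q(v/m^2)\rceil$ of the first $v$ points lie in $Q$.

By (5) and the monotonicity of $x-q(x)$,
$$v/m^2\ge N(t-\beta)\ \Longrightarrow\ \text{at least $m^2$ of the first $v$ points lie in $P$.}\tag{6}$$
In particular $|P|\ge m^2$.

**Sets.** Define the price function
$$\pi(x)=\begin{cases}t&0\le x\le\theta,\\ t-\beta&\theta<x\le1,\\ t-U(x)&1\le x\le\nu.\end{cases}$$
It is non-increasing, and by Lemma 1 it is $1$-Lipschitz on $(\theta,\nu]$. The instance has the following sets.

- The *large set* $b$ covers $P$ and costs $\beta+\gamma$.
- There are $m$ *small sets*, each of cost $(1-\beta+\gamma)(m+1)/m^2$. The points of $Q$ are dealt to them cyclically in increasing order.
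- The decoy $z_0$ covers every point.
- For each integer $v$ with $\theta m^2<v<m^2$, the *blocking decoy* $z_v$ covers everything except the first $v$ points of $P$.
- For each integer $v$ with $m^2\le v<\tau$, the *chain decoy* $z_v$ covers everything except the first $v$ points.

Every decoy $z_v$ costs $\pi(v/m^2)>0$. The decoys are duplicated as evenly as possible until $|S|=n$. For large $n$, each decoy has at least $n/(2\tau)$ copies.

The large set and the small sets form a cover, so for large $n$
$$c(A^*)\le1+2\gamma+2/m\le1+3\gamma.\tag{7}$$

**Lemma 3.** If $X$ contains at most $y_0m/2$ small sets, then $c(X)\ge\pi(u(X))$. The inequality is strict if $X$ contains a small set.

### 4.2 Results

*Proof of Theorem 2.*

**Part One.** Three events are shown to hold with probability $1-o(1)$.

First, no small set is flipped in the first $m^5$ iterations. This fails with probability at most $m^6/n\le1/m$.

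Second, a copy of every decoy is generated as a singleton in those iterations. For any $r$ the population has at most $\tau+1$ members, because they have distinct benefits. One member is $\emptyset$. Each iteration therefore generates a given decoy with probability at least
$$\frac1{\tau+1}\cdot\frac n{2\tau}\cdot\frac1{en}=\Omega(m^{-4}).$$
The event fails with probability at most $\tau e^{-\Omega(m)}$.

Third, none of the first $2^{n^{1/7}}=2^{m+O(1)}$ mutations flips more than $y_0m/2$ small sets. A single mutation does so with probability at most $(m/n)^{y_0m/2}\le m^{-3y_0m}$, so a union bound suffices.

**Part Two.** Given these events, it is shown by induction that no member of $\mathcal B$ contains a small set. This is clear for the first $m^5$ iterations.

Consider a later offspring $X'$ that contains a small set. Its parent contains none, so the strict form of Lemma 3 applies to $X'$. There are three possibilities.

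- If $X'$ is in bin $0$, it loses to $\emptyset$.
- If $X'$ is in the final bin, then $c(X')>t=c(z_0)$.
- Otherwise $X'$ leaves $v$ points uncovered, where $\theta m^2<v<\tau$. Then $\{z_v\}$ has the same benefit as $X'$ and a smaller cost.

In each case a set in the same bin with smaller $\phi$ has already been generated, so $X'$ is rejected.

By Lemma 3, every near-feasible member of $\mathcal B$ now costs at least $t$. By (7), $t>\alpha c(A^*)$. ∎

This proof uses only two properties of $\phi$: the empty set is retained, and the cheaper of two sets with equal benefit is preferred, as is the cheaper of two near-feasible sets. Thus no other measure of cost-effectiveness with these properties gives a better ratio than $\phi$.

*Proof of Theorem 3.* Take $\tau=n-1$ points, a singleton set of cost $1$ for each point, and a set $z$ of cost $\alpha n$ that covers every point. Then $c(A^*)=n-1$, and no solution containing $z$ has ratio $\alpha$.

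Since $1-\epsilon=1-\delta^r\le r(1-\delta)$, a solution outside bin $0$ covers at least
$$(1-\delta)\tau\ge(1-\epsilon)\tau/r>2(k-1)$$
points.

Suppose every mutation flips at most $k-1$ elements. It is shown by induction that $\mathcal B$ consists of $\emptyset$ and at most one other solution, made of $z$ and at most $k-1$ singletons. An offspring without $z$ has at most $2(k-1)$ singletons, so it falls in bin $0$ and leaves $\mathcal B$ unchanged. An offspring with $z$ falls in the final bin. The first such offspring is a mutation of $\emptyset$, and a later one is accepted only if it has no more singletons than the occupant.

Hence a set of ratio $\alpha$ can be found only after some mutation flips at least $k$ elements. In each iteration this has probability at most $\binom nk n^{-k}\le1/k!$. ∎

## References

- D. Avdiukhin, G. Yaroslavtsev and S. Zhou. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. arXiv:1910.05646, 2019.
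- J. Bossek and D. Sudholt. Runtime analysis of quality diversity algorithms. arXiv:2305.18966, 2023.
- V. G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. arXiv:1908.01029, 2019.
- M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- T. Friedrich, J. He, N. Hebbinghaus, F. Neumann and C. Witt. Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 2010.
- A. Goyal, F. Bonchi, L. Lakshmanan and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. *Social Network Analysis and Mining*, 2013.
- J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 2001.
- D. Khusainov and G. Shuklin. Linear autonomous time-delay system with permutation matrices solving. *Studies of the University of Žilina*, 2003.
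- C. Qian, K. Xue and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. arXiv:2401.10539, 2024.
- C. Qian, Y. Yu and Z.-H. Zhou. On constrained Boolean Pareto optimization. *IJCAI*, 2015.
- Y. Yu, X. Yao and Z.-H. Zhou. On the approximation ability of evolutionary optimization with application to minimum set cover. *Artificial Intelligence*, 2012.
- Y. Zhang, C. Zhu, S. Tang, Y. Ran, D.-Z. Du and Z. Zhang. Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672, 2022.
- Y. Zhu, S. Basu and A. Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. arXiv:2405.05942, 2024.

## 5 Appendix

### 5.1 The Greedy Algorithm

The greedy algorithm adds the element of largest gain per unit cost until its solution is near-feasible. A truncation of the standard harmonic example shows that its ratio $L+1$ is tight.

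Take points $1,\dots,\tau$, a set of cost $1+1/\tau$ covering all of them, and a singleton $\{v\}$ of cost $1/v$ for each $v>\lfloor\epsilon\tau\rfloor+1$. The greedy algorithm buys every singleton in decreasing order of $v$, and then it must buy the full set. As $\tau\to\infty$, its cost tends to $L+1$ and the optimal cost tends to $1$.

### 5.2 Lemmas

*Proof of Lemma 1.* By (1), $N'$ is non-decreasing on $\mathbb R$. So $N$ is convex and $U$ is concave. For $s\ge\beta$, convexity and (1) give
$$N(s)\le N(s-\beta)+\beta N'(s)=N'(s).$$
The bound $N'(s)\le N(s)/(1-\beta)$ follows from $N(s-\beta)\le N(s)$, and it holds trivially for $s<\beta$. The two consequences follow by differentiating the inverse function and by integrating $N'/N$. ∎

*Proof of Lemma 2.* Both comparisons below follow by integrating (1) over successive intervals of length $\beta$.

(a) Let $a>0$ solve $a(1-\beta)=e^{-a\beta}$. The function $e^{a(s-\beta)}$ satisfies the differential equation in (1), and it is at most $N(s)$ for $s\le\beta$. It is therefore at most $N(s)$ everywhere, so $U(1/\epsilon)\le\beta+L/a$.

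With $x=a\beta$ it holds that $a=x+e^{-x}\ge1$, and
$$U(1/\epsilon)-L\le\frac{x-L(x+e^{-x}-1)}{a}.$$
The numerator is largest when $e^{-x}=1-1/L$, where it equals $1-(L-1)\ln\frac L{L-1}$. This is at most $1/(2L-1)$, because $\ln\frac L{L-1}\ge\frac2{2L-1}$.

(b) Let $\lambda=-\ln(1-\beta)-\beta>0$, $K=e^\lambda=e^{-\beta}/(1-\beta)$ and $F(s)=Ke^{K(s-\beta)}$. For $s\in[\beta,2\beta]$,
$$N(s)=\frac{1+s-2\beta}{1-\beta}\le Ke^{s-\beta}\le F(s).$$
Moreover $F'(s)\ge F(s-\beta)/(1-\beta)$, since $K(1-\beta)=e^{-\beta}\ge e^{-K\beta}$. So $N\le F$ on $[\beta,\infty)$, and
$$U(1/\epsilon)\ge\beta+(L-\lambda)e^{-\lambda}\ge L+\beta-(L+1)\lambda .$$
The series of the logarithm gives $\lambda\le\beta^2/2+\beta^3/(3(1-\beta))$. Taking $\beta=1/L$ proves the first claim.

If $\epsilon\le1/10$, then $L>2.3$. Taking $\beta=1/(2L)$ gives $\lambda\le0.593\beta^2$ and $(L+1)\lambda\le0.213/L<3/(14L)$. This proves the second claim.

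(c) By Lemma 1, $t\le\beta+L$, so $\beta\ge2/(7L)$. Also $t>2$.

Suppose $\beta>1/2$. On $[\beta,\infty)$ it holds that $N'\ge1/(1-\beta)$. Hence
$$N(t-\beta)-N(t-2\beta)\ge\frac{\min\{\beta,t-2\beta\}}{1-\beta}>1.$$

Suppose $\beta\le1/2$, so that $t-2\beta>\beta$. By (1) and Lemma 1, $N(t-\beta)\ge(1-\beta)e^L$ and $N(t-2\beta)\le e^{-\beta}N(t-\beta)$. The difference is therefore at least $e^Lg(\beta)$, where $g(x)=x(1-x)(1-x/2)$.

Since $g$ is concave on $[0,1]$, it suffices to check the endpoints of $[2/(7L),1/2]$. At $1/2$, $e^Lg\ge30/16>1$. At $2/(7L)\le1/8$,
$$e^Lg\ge\frac27\cdot\frac78\cdot\frac{15}{16}\cdot\frac{e^L}L\ge\frac{15}{64}\cdot\frac{10}{\ln10}>1.\qquad∎$$

*Proof of Lemma 3.* Let $X$ contain $i$ small sets, and let $y=i(m+1)/m^2\le y_0$. The small sets cost $(1-\beta+\gamma)y$ in total. In the first three cases below, the other sets of $X$ already cost at least $\pi(u(X))$, which gives both claims.

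*Case (i): $X$ contains $z_0$.* This decoy costs $t$, the maximum of $\pi$.

*Case (ii): $X$ contains a blocking decoy but not $z_0$.* That decoy costs $t-\beta$, which suffices if $u(X)>\theta$.

Suppose $u(X)\le\theta$. Then $X$ covers one of the first $\lfloor\theta m^2\rfloor+1\le m^2$ points of $P$. No small set or blocking decoy covers such a point. By (6), neither does a chain decoy of cost at most $\beta$. So $X$ also contains $b$ or a chain decoy of cost above $\beta$, and these two sets together cost at least $t$.

In the remaining cases, all decoys in $X$ are chain decoys. Let $v$ be their least index, with $v=\tau$ if there are none, and let $s=U(v/m^2)$. The decoys cost at least $t-s$ and leave exactly the first $v$ points uncovered. Of these points, $\lceil m^2N(s-\beta)\rceil$ lie in $Q$. Each small set covers at most $\lceil mN(s-\beta)\rceil\le(m+1)N(s-\beta)$ of them. So the small sets lower $u$ by at most $yN(s-\beta)$, and
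$$yN(s-\beta)\le y/\epsilon\le\gamma/2.\tag{8}$$

*Case (iii): $b\in X$.* Then $u(X)\ge(1-y)N(s-\beta)\ge1-y>\theta$. By the Lipschitz property of $\pi$ and (8),
$$\pi(u(X))\le\pi(N(s-\beta))+\gamma/2\le t-s+\beta+\gamma/2.$$
The decoys and $b$ cost at least $t-s+\beta+\gamma$.

*Case (iv): $b\notin X$.* Let $x=N(s)-yN(s-\beta)$, so that $u(X)\ge x\ge1-y>\theta$. Define $h\in[0,s-\beta]$ by $N(s-h)=\max\{1,x\}$. Then $\pi(u(X))\le\pi(x)=t-s+h$. By convexity and (1),
$$yN(s-\beta)\ge N(s)-N(s-h)\ge\frac h{1-\beta}\,N(s-h-\beta).\tag{9}$$
Since $N\ge1$, (8) and (9) give $h/(1-\beta)\le\gamma/2$. Lemma 1 then gives
$$N(s-\beta)\le e^{\gamma/2}N(s-h-\beta)\le(1+\gamma)N(s-h-\beta).$$
Substituting into (9) yields $h\le(1-\beta)(1+\gamma)y$. Therefore
$$c(X)\ge t-s+(1-\beta+\gamma)y\ge\pi(u(X))+\beta\gamma y,$$
which gives both claims. ∎
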